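\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\G{\mathcal{G}}
\def\Id{\mathrm{Id}}
\def\op{\mathrm{op}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{From Any Lipschitz Denoiser to a Gradient-Step Denoiser, at the Optimal Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Any Lipschitz Denoiser to a Gradient-Step Denoiser}
\institute{}
\maketitle

\begin{abstract}
Regularization by Denoising treats the residual of a denoiser as the gradient of a regularization. For most networks, no such regularization exists. Equivariant schemes reduce this defect with random transformations, but do not remove it. We show that it can be removed without retraining, at a dimension-free price. Given denoisers with $L$-Lipschitz residuals, we take a gradient step on their diffusion variational bound. For every compactly supported prior, this multiplies the excess denoising risk, integrated over noise levels, by at most $O(L^2)$. No procedure with subexponentially many denoiser calls improves on the order $L^2$. One that stays at a single noise level pays $e^{\Omega(L)}$, whatever transformations it uses. The resulting equivariant restoration algorithm needs one forward and one backward pass per iteration, and it converges with no error floor and no boundedness assumption.
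\end{abstract}

\section{Introduction}
In image restoration, an image $x\in\R^d$ has to be estimated from noisy and incomplete measurements. The variational approach balances a data-fidelity term $f$ against a regularization $r$,
\begin{equation}\label{eq:pb}
\min_{x\in\R^d} f(x)+\lambda r(x),
\end{equation}
where $r$ is ideally $-\log p$ for a prior $p$ on clean images. Plug-and-Play (PnP) methods~\cite{venkat} and Regularization by Denoising (RED)~\cite{romano} access $p$ only through a pretrained denoiser.

\textbf{The missing regularization} If the Jacobian of the denoiser is not symmetric, the RED iterations are not a gradient descent for any problem~\eqref{eq:pb}~\cite{reehorst}. The usual remedy is to train a new network, either as a gradient step~\cite{hurault,cohen}, with a symmetry penalty~\cite{wei}, or by distillation~\cite{chand}. This gives up the original promise of PnP, which was to use any denoiser as it is.

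\textbf{Random transformations} A remedy without training is to randomize the input of the denoiser. The authors of~\cite{terris} proved that averaging over shifts and flips symmetrizes linear denoisers, and observed a partial effect on networks. Equivariant RED (ERED)~\cite{ered,ered2} allows any law of differentiable transformations, including noise injection~\cite{snore}. For an inexact denoiser, it is analyzed in~\cite{ered} as a biased stochastic gradient descent. The iterates are assumed to stay bounded, and the gradient is controlled up to an error floor set by the uniform distance to the optimal denoiser. This raises a question. \emph{Is there a randomization that turns every denoiser into an exact gradient step, and how much accuracy must it give up?}

\textbf{Diffusion bounds as regularizations} The denoising loss integrated over noise levels bounds the negative log-likelihood of a diffusion model~\cite{song,huang}, with equality for optimal denoisers~\cite{kong}. This functional has already served as a regularization~\cite{graikos,feng,mardani}, and it is the one we study. The guarantees we know for it concern its \emph{values}~\cite{song,chewi}, whereas restoration uses its \emph{gradient}. That gradient involves derivatives of the network, on which the training loss gives no direct control. For the related likelihood of the diffusion ODE, the gradient bound of~\cite{lu} assumes that the first two derivatives of the score are accurate too.

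\textbf{Contributions} \textbf{(1)} We prove that the gradient step on this functional has at most $(2L+19\sqrt L+6)^2$ times the integrated excess risk of the given denoisers (Theorem~\ref{thm:up}). This holds in every dimension and for all compactly supported priors at once, with no smoothness of the prior and no accuracy of derivatives. \textbf{(2)} We deduce an equivariant algorithm that converges to the critical set of an explicit objective for every such denoiser (Proposition~\ref{prop:cv}). \textbf{(3)} We prove that the order $L^2$ is optimal among all procedures of subexponential cost (Theorem~\ref{thm:low}(i)). \textbf{(4)} We prove that procedures working at one noise level, such as ERED, pay a price exponential in $L$ (Theorem~\ref{thm:low}(ii)).

\section{Background on Regularization by Denoising}
A \emph{prior} is any compactly supported probability measure $p$ on $\R^d$. Noise levels are indexed by the variance $t=\sigma^2$, and $z$ always denotes an independent $\mathcal N(0,I_d)$ vector. Let $p_t$ be the density of $x+\sqrt t z$ for $x\sim p$. The Minimum Mean Square Error (MMSE) denoiser $D_t^*(u)=\E[x\mid x+\sqrt t z=u]$ satisfies the Tweedie formulas~\cite{efron}
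\begin{equation}\label{eq:tw}
D^*_t=\Id+t\nabla\log p_t,\qquad J_{D_t^*}(u)=\tfrac1t\,\mathrm{Cov}(x\mid x+\sqrt t z=u),
\end{equation}
where $J$ denotes a Jacobian. For a family of denoisers $D=(D_t)_{t>0}$, the \emph{excess risk} and the \emph{integrated excess risk} are
\[
\cR_t(D,p)=\int\|D_t-D_t^*\|^2p_t,\qquad \cE_a(D,p)=\int_a^\infty\cR_t(D,p)\,\frac{dt}{t^2}.
\]
Thus $\cR_t$ is the mean square error of $D_t$ minus that of $D_t^*$, and $\cE_a$ is the score-matching error with the likelihood weighting of~\cite{song}.

Given a law $\pi$ on transformations of $\R^d$, ERED~\cite{ered} draws $G\sim\pi$ and iterates
\begin{equation}\label{eq:ered}
x_{k+1}=x_k-\delta_k\nabla f(x_k)-\frac{\delta_k\lambda}{t}J_G^T(x_k)\big(G(x_k)-D_t(G(x_k))\big).
\end{equation}

\begin{remark}[Equivariance does not give a gradient]
Let $\G\subset O(d)$, $d\ge2$, be a compact group that is not transitive on the sphere. Take a smooth, nonconstant, invariant function $h$ on the sphere, extend it by $h(u)=h(u/\|u\|)$, and take $0\ne\chi\in\mathcal C_c^\infty(0,\infty)$. The field $\chi(\|u\|)\nabla h(u)$ is equivariant, so group averaging leaves it unchanged. Its curl $\chi'(\|u\|)\,d\|u\|\wedge dh$ is not zero.
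\end{remark}

\section{An explicit regularization for any denoiser}
We now define the regularization and bound the error of its gradient.\medskip

\noindent{\em Notations} We write $P_\tau\phi(u)=\E\,\phi(u+\sqrt\tau z)$. For matrices and tensors, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_\op$ the operator norm. The norm and inner product of $L^2(p_t)$ are $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$. Fields inside them are taken at time $t$.

\subsection{Definition of the regularization}
\begin{assumption}\label{ass:D}
\textbf{(a)} The map $(t,u)\mapsto D_t(u)$ is measurable and bounded.
\textbf{(b)} There is $L\ge1$ such that $\Id-D_t$ is $L$-Lipschitz for every $t$.
\end{assumption}
The constant $L$ can be arbitrarily large. Boundedness can be enforced by clipping the output to the pixel range, which adds at most $2$ to $L$. A network trained up to a level $t_{\max}$ can be extended by $0$. The levels above $t_{\max}$ then contribute at most $\E_p\|x\|^2/t_{\max}$ to $\cE_a$.

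\begin{definition}\label{def:r}
The regularization and the gradient-step denoiser associated with $D$ are
\begin{align}
r_t(u)&=\int_t^\infty\Big(\tfrac12\E\big\|u-D_s(u+\sqrt{s-t}\,z)\big\|^2+t\dv P_{s-t}D_s(u)\Big)\frac{ds}{s^2},\label{eq:r}\\
D_t^\sharp&=\Id-t\nabla r_t.\notag
\end{align}
\end{definition}

\begin{proposition}\label{prop:basic}
Under Assumption~\ref{ass:D}, the following holds for every $t>0$.

\noindent\textbf{(i)} We have $r_t(u)=\frac{\|u\|^2}{2t}-\langle u,m(u)\rangle+n(u)$, where $m$ and $n$ are bounded and have bounded, $\frac12$-H\"older first derivatives.

\noindent\textbf{(ii)} Let $\theta$ be uniform on $(0,1)$, $s=t/(1-\theta^2)$, $u'=u+\theta\sqrt s\,z$ and $J=J_{D_s}(u')$. Then $\nabla r_t(u)=\E\,\hat g_t(u)$, where
\begin{equation}\label{eq:g}
\hat g_t(u)=\frac{2\theta}{t}(I_d-J)^T\big(u-D_s(u')\big)+\frac{2}{\sqrt s}J^Tz .
\end{equation}

\noindent\textbf{(iii)} With $b_s=(D_s-\Id)/s$ and $S_s=\dv b_s+\frac12\|b_s\|^2+\frac d{2s}$,
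\begin{equation}\label{eq:S}
r_t=\frac d2+\int_t^\infty P_{s-t}S_s\,ds .
\end{equation}
For the MMSE denoisers of any prior, \eqref{eq:r} and~\eqref{eq:S} both give $r_t^*=-\log p_t-\frac d2\log(2\pi t)$, so that $(D^*)^\sharp=D^*$.
\end{proposition}
Proposition~\ref{prop:basic} is proved in Appendix~\ref{app:basic}. Part (iii) is known: $S_s$ is an affine function of Stein's risk estimate~\cite{stein}, and~\eqref{eq:S} is the variational bound of~\cite{song,huang}. Computing~\eqref{eq:g} takes one evaluation of the denoiser and one vector-Jacobian product.

\subsection{Accuracy for every prior}
\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass:D}, for every prior $p$ and every $a>0$,
\begin{equation}\label{eq:main}
\cE_{2a}(D^\sharp,p)\le\big(2L+19\sqrt L+6\big)^2\,\cE_a(D,p).
\end{equation}
\end{theorem}
The constant depends neither on $d$, nor on $p$, nor on the bound on $D$. Since $D^\sharp$ is built without knowing $p$, the result covers the training distribution and every other one. For $p=\delta_x$, it compares the mean square errors on the single image $x$.

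The difficulty is that the gradient of $r_t-r_t^*$ involves $H=\nabla^2\log p_t$, whose eigenvalues can be of order $d$ between the modes of a prior. We split $H$ into a part bounded in operator norm and a part whose Frobenius norm is controlled by the excess risk. The splitting uses a damped Kolmogorov equation, a device borrowed from Zvonkin's method~\cite{zvonkin,fgp}.

\begin{proof}
We start with an approximation result, proved in Appendix~\ref{app:smooth}.
\begin{lemma}\label{lem:smooth}
It suffices to prove~\eqref{eq:main} when, for some $T>2a$, we have $D_t=D_t^*$ for $t\ge T$, and $D$ and its spatial derivatives of all orders are bounded and continuous on $[a,T]\times\R^d$.
\end{lemma}
In this setting, all the fields below are smooth in $u$ and $\mathcal C^1$ in $t$, with derivatives of polynomial growth. As $p_t$ has Gaussian tails, we can integrate by parts and differentiate under the integral. Define
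\[
b^*=\nabla\log p_t,\qquad e=b-b^*,\qquad \cL=\partial_t+\tfrac12\Delta,\qquad \dv_pv=\dv v+\langle b^*,v\rangle .
\]
Then $\|J_b\|_\op\le L/t$, $\langle\phi,\dv_pv\rangle_t=-\langle\nabla\phi,v\rangle_t$ and $\cE:=\cE_a(D,p)=\int_a^T\|e\|_t^2dt$. The heat equation $\partial_tp_t=\frac12\Delta p_t$ gives
\begin{equation}\label{eq:burgers}
\partial_tb^*=\tfrac12\Delta b^*+Hb^* .
\end{equation}
\begin{lemma}\label{lem:id}
For any vector field $v$ with the above regularity,
\begin{align}
\tfrac{d}{dt}\|v\|_t^2&=\|J_v\|_t^2+2\langle v,\cL v\rangle_t,\label{eq:energy}\\
\|\dv_pv\|_t^2&\le\|J_v\|_t^2+\tfrac1t\|v\|_t^2,\label{eq:bochner}\\
\cL\dv_pv&=\dv_p(\cL v+Hv).\label{eq:comm}
\end{align}
\end{lemma}
Lemma~\ref{lem:id} is proved in Appendix~\ref{app:id}.

Let $Y=(D_t^\sharp-D_t^*)/t=\nabla(r_t^*-r_t)$. It vanishes for $t\ge T$, and $\cE_{2a}(D^\sharp,p)=\int_{2a}^T\|Y\|_t^2dt$. By~\eqref{eq:S}, $\cL(r^*-r)=\dv e+\frac12\|b\|^2-\frac12\|b^*\|^2$. Differentiating in $u_j$ gives
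\begin{equation}\label{eq:Y}
\cL Y_j=(J_b^Te)_j+\dv_p(\partial_je).
\end{equation}
Choose $a'\in[a,2a]$ with $\|e\|_{a'}^2\le\cE/a$. Unless indicated otherwise, time integrals are now over $[a',T]$.

\medskip\noindent{\em Step 1: splitting of the exact score.} Let $\beta$ solve the linear equation
\begin{equation}\label{eq:beta}
\partial_t\beta=\tfrac12\Delta\beta+J_\beta\, b+\tfrac{4L}{t}(b-\beta),\qquad\beta_{a'}=b_{a'} .
\end{equation}
\begin{lemma}\label{lem:beta}
Equation~\eqref{eq:beta} has a solution with the above regularity such that $\|J_\beta\|_\op\le2L/t$.
\end{lemma}
Lemma~\ref{lem:beta} is proved in Appendix~\ref{app:beta}. Set $\rho=\beta-b^*$ and $\varphi=b-\beta$, so that
\[
e=\varphi+\rho,\qquad H=J_\beta-J_\rho,\qquad\|J_\varphi\|_\op\le3L/t .
\]
Subtracting~\eqref{eq:burgers} from~\eqref{eq:beta} gives $\cL\rho_j=\dv_p\nabla\rho_j+\big(J_\beta e+\frac{4L}t(e-\rho)\big)_j$. By~\eqref{eq:energy} and an integration by parts,
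\begin{align*}
\tfrac d{dt}\big(t\|\rho\|_t^2\big)+t\|J_\rho\|_t^2
&=(1-8L)\|\rho\|_t^2+2\langle\rho,(tJ_\beta+4LI_d)e\rangle_t\\
&\le-7L\|\rho\|_t^2+12L\|\rho\|_t\|e\|_t\le-3L\|\rho\|_t^2+9L\|e\|_t^2 .
\end{align*}
At the initial time, $a'\|\rho\|_{a'}^2=a'\|e\|^2_{a'}\le2\cE$. Integrating, we get $\int t\|J_\rho\|_t^2dt+3L\int\|\rho\|_t^2dt\le12L\cE$. Since $\varphi=e-\rho$, it follows that
\begin{equation}\label{eq:step1}
\int t\|J_\rho\|_t^2dt\le12L\cE,\qquad\int\|\varphi\|_t^2dt\le9\cE .
\end{equation}

\noindent{\em Step 2: a corrector for $\varphi$.} The field $\varphi$ is small and Lipschitz, but $J_\varphi$ may be large in Frobenius norm. To remove it from~\eqref{eq:Y}, define
\[
W_t=-\int_t^T(t/s)^{4L}P_{s-t}\varphi_s\,ds .
\]
Then $\cL W=\frac{4L}tW+\varphi$, $W_T=0$, and $\|J_W\|_\op\le\int_t^\infty(t/s)^{4L}\,3L\frac{ds}s=\frac34$. Let $\Theta_t=\|\nabla^2W\|_t^2+\frac{8L}t\|J_W\|_t^2$. We apply~\eqref{eq:energy} and~\eqref{eq:bochner} to each $\nabla W_i$:
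\begin{align*}
\tfrac d{dt}\|J_W\|_t^2&=\Theta_t-2\sum_i\langle\dv_p\nabla W_i,\varphi_i\rangle_t\\
&\ge\Theta_t-2\sqrt{\Theta_t}\,\|\varphi\|_t\ge\tfrac12\Theta_t-2\|\varphi\|_t^2 .
\end{align*}
As $W_T=0$, the left side has a nonpositive integral, so $\int\Theta_t\,dt\le36\cE$ by~\eqref{eq:step1}. Define the field $Z$ by $Z_j=\dv_p(\partial_jW)$. Applying~\eqref{eq:bochner} to each $\partial_jW$ gives $\|Z\|_t^2\le\Theta_t$. Hence
\begin{equation}\label{eq:step2}
\int\|Z\|_t^2dt\le36\cE,\qquad\int\|J_W\|_t^2\frac{dt}t\le\frac{9\cE}{2L}.
\end{equation}

\noindent{\em Step 3: the remainder.} Let $X=Y-Z$. By~\eqref{eq:comm},
$\cL Z_j=\dv_p\big(\partial_j\varphi+(\frac{4L}tI_d+H)\partial_jW\big)$.
We subtract this from~\eqref{eq:Y} and use $H=J_\beta-J_\rho$. We obtain
\[
\cL X_j=(J_b^Te)_j+\dv_pM_j,\qquad M=J_\rho(I_d+J_W)-\big(\tfrac{4L}tI_d+J_\beta\big)J_W,
\]
where $M_j$ is the $j$-th column of $M$. Each product in $M$ has a factor bounded in operator norm, so $\|M\|\le\frac74\|J_\rho\|+\frac{6L}t\|J_W\|$. By~\eqref{eq:step1} and~\eqref{eq:step2},
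\[
\Big(\int t\|M\|_t^2dt\Big)^{1/2}\le\Big(\tfrac74\sqrt{12}+6\sqrt{9/2}\Big)\sqrt{L\cE}\le19\sqrt{L\cE}.
\]
Using~\eqref{eq:energy} once more,
\begin{align*}
\tfrac d{dt}\big(t\|X\|_t^2\big)&=\|X\|_t^2+2t\langle X,J_b^Te\rangle_t+t\sum_j\big(\|\nabla X_j\|_t^2-2\langle\nabla X_j,M_j\rangle_t\big)\\
&\ge\|X\|_t^2-2L\|X\|_t\|e\|_t-t\|M\|_t^2 .
\end{align*}
Since $X_T=0$, the number $\Xi=(\int\|X\|_t^2dt)^{1/2}$ satisfies $\Xi^2\le2L\sqrt\cE\,\Xi+19^2L\cE$. Therefore $\Xi\le(2L+19\sqrt L)\sqrt\cE$. We conclude with $Y=X+Z$, \eqref{eq:step2} and $a'\le2a$.\qed
\end{proof}

\section{Conservative ERED algorithm: definition and analysis}
Let $r_t^\pi(x)=\E_{G\sim\pi}\,r_t(G(x))$ and $\cF=f+\lambda r_t^\pi$. For MMSE denoisers, $r_t^\pi$ is the equivariant regularization of~\cite{ered} up to a constant, by Proposition~\ref{prop:basic}(iii). Algorithm~\ref{alg} is a stochastic gradient descent on $\cF$ that is unbiased for every denoiser.

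\begin{algorithm}
\caption{Conservative ERED}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $x_0\in\R^d$, $t>0$, $\lambda>0$, step-sizes $\delta_k>0$
\FOR{$k=0,1,\dots$}
\STATE Sample $G\sim\pi$, $\theta\sim\mathcal U(0,1)$ and $z\sim\mathcal N(0,I_d)$ independently
\STATE $g_k=\nabla f(x_k)+\lambda J_G^T\,\hat g_t(G(x_k))$, with $\hat g_t$ given by~\eqref{eq:g}
\STATE $x_{k+1}=x_k-\delta_k\,g_k/(1+\|x_k\|)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Let $\pi$ be the Haar measure of a compact group $\G\subset O(d)$. Then $\Id-t\nabla r_t^\pi=\E[G^{-1}\circ D_t^\sharp\circ G]$ is both equivariant and a gradient step. If $p$ is $\G$-invariant, then $p_t$ is invariant and $D_t^*$ is equivariant. By Jensen's inequality, this denoiser then also satisfies~\eqref{eq:main}.
\end{remark}

\begin{assumption}\label{ass:alg}
\textbf{(a)} $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^{3/2}<\infty$.
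\textbf{(b)} $f$ is bounded below and $\nabla f$ is Lipschitz.
\textbf{(c)} $G(x)=Ox+\zeta$, with $O$ orthogonal and $\E\|\zeta\|^2<\infty$.
\end{assumption}
Assumption~\ref{ass:alg}(b) covers linear degradations with Gaussian noise. Assumption~\ref{ass:alg}(c) covers flips, quarter turns, circular shifts and noise injection.

\begin{proposition}\label{prop:cv}
Under Assumptions~\ref{ass:D}--\ref{ass:alg}, almost surely, the iterates of Algorithm~\ref{alg} are bounded, $\cF(x_k)$ converges and $\nabla\cF(x_k)\to0$. In particular, the distance from $x_k$ to the critical set of $\cF$ tends to $0$.
\end{proposition}
\begin{proof}
Here constants may depend on all the data. By Proposition~\ref{prop:basic}(i) and Assumption~\ref{ass:alg}(b,c), $\cF$ is $\mathcal C^1$, there is a constant $C'$ with $V(x):=\cF(x)+C'\ge1+\|x\|$, and
\[
\cF(x+h)\le\cF(x)+\langle\nabla\cF(x),h\rangle+C\|h\|^2+C(1+\|x\|)\|h\|^{3/2}.
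\]
Let $\E_k$ be the expectation given $x_0,\dots,x_k$, and let $h_k=x_{k+1}-x_k$. By~\eqref{eq:g}, $\E_kg_k=\nabla\cF(x_k)$ and $\E_k\|g_k\|^2\le C(1+\|x_k\|)^2$. Thus $\E_k\|h_k\|^2\le C\delta_k^2$ and
\[
\E_kV(x_{k+1})\le(1+C\delta_k^{3/2})V(x_k)-U_k,\qquad U_k=\frac{\delta_k\|\nabla\cF(x_k)\|^2}{1+\|x_k\|}.
\]
For such an inequality between nonnegative adapted sequences, with $\sum\delta_k^{3/2}<\infty$, the Robbins--Siegmund theorem~\cite{robbins} states that almost surely $V(x_k)$ converges and $\sum U_k<\infty$. So $(x_k)$ is bounded and $\sum\delta_k\|\nabla\cF(x_k)\|^2<\infty$.

The last step is classical~\cite{bertsekas}. The martingale $\sum(h_k-\E_kh_k)$ is bounded in $L^2$, so it converges. Hence $\|x_l-x_k\|\le C\sum_{j=k}^{l-1}\delta_j+o(1)$ as $k\to\infty$, uniformly in $l\ge k$. Suppose that $\|\nabla\cF(x_k)\|\ge2\eta>0$ for infinitely many $k$. By uniform continuity of $\nabla\cF$ on bounded sets, there is $\tau>0$ such that, for all large such $k$, $\|\nabla\cF(x_l)\|\ge\eta$ whenever $\sum_{j=k}^{l-1}\delta_j\le\tau$. Then $\sum_{l\ge k}\delta_l\|\nabla\cF(x_l)\|^2\ge\eta^2\tau$ for infinitely many $k$, a contradiction.\qed
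\end{proof}

\section{Optimality of the construction}
In this section, we compare $D^\sharp$ with every other way of building a gradient field from denoiser calls. Let $\mathcal D_L$ be the set of families satisfying Assumption~\ref{ass:D} with values in the ball of center $0$ and radius $d$.

\begin{definition}[Conversion scheme]
A conversion scheme of cost $N$ is a measurable randomized algorithm with input $(t,u)\in[2,4]\times\R^d$. It makes at most $N$ adaptive queries $(s,q)\in(0,\infty)\times\R^d$, each of which returns $D_s(q)$ and all the derivatives of $D_s$ that exist at $q$. It outputs a vector $\hat D_t(u)$. For every $D\in\mathcal D_L$ and every $t$, we require that $\E\|\hat D_t(u)\|^2\le N(1+\|u\|^2)$, and that $D'_t=\E\hat D_t$ is almost everywhere the gradient of a locally Lipschitz function. The scheme is \emph{single-level} if all its queries have $s=t$.
\end{definition}
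The output $u-t\hat g_t(u)$ is a scheme with one query and cost $O(L^2d^2)$. Differentiating $\frac12\|u-D_t(u)\|^2$~\cite{hurault} or $\frac12\langle u,u-D_t(u)\rangle$~\cite{romano} gives single-level schemes. So does the ERED output $u-J_G^T(u)(G(u)-D_t(G(u)))$, for any law $\pi$ that always makes its mean a gradient and satisfies the moment bound.

\begin{theorem}\label{thm:low}
For every sufficiently large $L$, there exist $c>0$ and $d_0$ such that the following holds for $d\ge d_0$ and every conversion scheme of cost $N\le e^{cd}$.

\noindent\textbf{(i)} With $K=L^2/5$, there exist $D\in\mathcal D_L$ and a prior $p$ such that
\begin{equation}\label{eq:low}
\int_2^4\cR_t(D',p)\frac{dt}{t^2}>K\,\cE_1(D,p)+cd .
\end{equation}

\noindent\textbf{(ii)} If the scheme is single-level, the same is true with $K=e^{L/9}$.
\end{theorem}
Together with Theorem~\ref{thm:up} for $a=1$, this places the best possible factor between $L^2/5$ and $(4+o(1))L^2$. The term $cd$ shows that the loss is a constant per pixel.

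A gradient field has no circulation around a closed loop of images. We build a denoiser that is accurate along three sides of a rectangle, and that cannot be told from a reference denoiser along the fourth. Accuracy of the output then forces a nonzero circulation. Hiding a random direction is a standard tool in oracle complexity~\cite{ny}.

\begin{proof}
We use the per-pixel norm $|u|=\|u\|/\sqrt d$ and inner product $u\cdot v=\langle u,v\rangle/d$. Let $\epsilon>0$ and $c=\epsilon^2/5$. Here $o(1)$ denotes a quantity bounded by a function of $(L,\epsilon,d)$ whose $\limsup$ as $d\to\infty$ tends to $0$ with $\epsilon$. We suppose that~\eqref{eq:low} fails for all $(D,p)$, and reach a contradiction for small $\epsilon$ and large $d$.

The construction has parameters $A,w>0$ and $L_0\ge0$, depending only on $L$, with
\begin{equation}\label{eq:budget}
2L_0+4+2A/w=L .
\end{equation}
It also uses a reference family $D^0$ of $L_0$-Lipschitz maps with $|D^0_t|\le A$, which commute with sign changes of the coordinates. These are chosen in Step 4.

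We only use Dirac priors and the uniform priors $p^\alpha$ on $\{-\alpha,\alpha\}^d$, $0\le\alpha\le A$. The MMSE denoiser of $p^\alpha$ is $D^{*,\alpha}_t(u)_i=\alpha\tanh(\alpha u_i/t)$. In case (i), let $I=[1,\infty)$. In case (ii), let $I=[2,4]$. In that case we will have $A^2\le L$, so replacing $D_t$ by the MMSE denoiser for $t\in[1,\infty)\setminus I$ keeps $D$ in $\mathcal D_L$ and does not change the output of the scheme. With the probability measure $\nu(dt)=4t^{-2}dt$ on $[2,4]$, we thus have in both cases, for these priors and all $D\in\mathcal D_L$,
\begin{equation}\label{eq:hyp}
\int\E_{p_t}|D_t'-D_t^*|^2\,\nu(dt)\le4K\int_I\E_{p_t}|D_t-D_t^*|^2\frac{dt}{t^2}+4c .
\end{equation}

\noindent{\em Step 1: the denoiser.} Let $\xi$ be uniform on $\{-1,1\}^d$. Given $\xi$, let $v$ be uniform on $\{v\perp\xi,\ |v|=1\}$. Let $\Pi$ be the projection onto the rectangle $\{\alpha\xi+\gamma v:0\le\alpha\le A,\ 0\le\gamma\le w\}$. Set
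\[
\mu=L_0+1+2A/w,\qquad h(u)=v\cdot u-\epsilon(1+|u|),
\]
and assume $\epsilon\le1/\mu$. We define $D_t(u)$ as the projection of $\Pi(u)$ onto the $|\cdot|$-ball of center $D_t^0(u)$ and radius $\mu\,h(u)_+$. In particular, $D_t=D_t^0$ on the open set $\{h<0\}$. Define
\begin{align*}
\kappa(\alpha,\gamma)^2&=\int_I\E\Big(|D_t^0(\alpha\xi+\sqrt tz)-\alpha\xi|-\frac{2A\gamma}w\Big)_+^2\frac{dt}{t^2},\\
\eta(\alpha)^2&=\int_I\E\big|(D_t^0-D_t^{*,\alpha})(\alpha\xi+\sqrt tz)\big|^2\frac{dt}{t^2}.
\end{align*}
The expectations are over $z$. By symmetry, they do not depend on $\xi$.
\begin{lemma}\label{lem:rect}
For every $(\xi,v)$, we have $D\in\mathcal D_L$ when $d$ is large. Moreover, at each point $x=\alpha\xi+\gamma v$ of the rectangle,
\[
\Big(\int_I\E|D_t(x+\sqrt tz)-x|^2\frac{dt}{t^2}\Big)^{1/2}\le\kappa(\alpha,\gamma)+o(1).
\]
\end{lemma}
Lemma~\ref{lem:rect} is proved in Appendix~\ref{app:rect}.

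\medskip\noindent{\em Step 2: three sides of the rectangle.} Fix $(\xi,v)$ and consider the bias
\[
B(x)=\int P_tD_t'(x)\,\nu(dt)-x .
\]
By Jensen's inequality, \eqref{eq:hyp} with $p=\delta_x$, and Lemma~\ref{lem:rect},
\[
|B(\alpha\xi+\gamma v)|\le2\sqrt K\,\kappa(\alpha,\gamma)+o(1).
\]
Since $|D_t^0-\alpha\xi|\le2A$, we have $\kappa(\alpha,w)=0$. Each $P_tD'_t$ is a gradient field, so the circulation of $B$ around the rectangle is zero. Therefore
\begin{equation}\label{eq:three}
-\int_0^AB(\alpha\xi)\cdot\xi\,d\alpha\le2\sqrt K\int_0^w\big(\kappa(0,\gamma)+\kappa(A,\gamma)\big)d\gamma+o(1).
\end{equation}

\noindent{\em Step 3: the fourth side.} Run the scheme on the input $(t,\alpha\xi+\sqrt tz)$ twice with the same random seed, once with $D$ and once with $D^0$. Given $\xi$, the queries of the second run are independent of $v$. The two outputs agree unless one of these queries $q$ has $h(q)\ge0$, which implies $v\cdot q>\epsilon|q|$.

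On the unit sphere of $\R^n$, the cap $\{y_1\ge\epsilon\}$ has measure at most $e^{-n\epsilon^2/2}$~\cite[Lemma~2.2]{ball}. So the outputs differ with probability at most $Ne^{-(d-1)\epsilon^2/2}$. By the Cauchy--Schwarz inequality and the moment bound, their mean $|\cdot|$-distance is at most $CNe^{-(d-1)\epsilon^2/4}=o(1)$, with $C$ depending only on $A$.

For the second run, we apply~\eqref{eq:hyp} to $(D^0,p^\alpha)$. Averaging over $(\xi,v)$, we get
\[
\E\,B(\alpha\xi)\cdot\xi\le\alpha\int\E\tanh\Big(\frac{\alpha^2}t+\frac{\alpha z_1}{\sqrt t}\Big)\nu(dt)-\alpha+2\sqrt K\,\eta(\alpha)+o(1).
\]
As $\tanh$ is odd, $1$-Lipschitz and bounded by $1$, the expectation on the right is at most $\min(1,\alpha^2/2)$. Combining this with~\eqref{eq:three} gives
\begin{multline}\label{eq:master}
\int_0^A\alpha\Big(1-\frac{\alpha^2}2\Big)_+d\alpha\\
\le2\sqrt K\Big(\int_0^A\eta(\alpha)d\alpha+\int_0^w\big(\kappa(0,\gamma)+\kappa(A,\gamma)\big)d\gamma\Big)+o(1).
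\end{multline}

\noindent{\em Step 4: choice of the reference denoiser.} For (i), take $D^0=0$, $L_0=0$, $A\le1$ and $w=2A/(L-4)$. Then $\kappa(0,\gamma)=0$ and $\int_0^w\kappa(A,\gamma)d\gamma=Aw/4$. Since $|D_t^{*,\alpha}(u)|\le\alpha^2|u|/t$, we have $\eta(\alpha)^2\le\alpha^4\int_1^\infty(1+t)t^{-4}dt\le\alpha^4$. Dividing~\eqref{eq:master} by $A^2$ gives
\[
\frac12-\frac{A^2}8\le\frac{2A\sqrt K}3+\frac{\sqrt K}{L-4}+o(1).
\]
For $K=L^2/5$ and $L\ge40$, we have $\sqrt K/(L-4)<\frac12$. Choosing $A$ small in terms of $L$ gives a contradiction.

For (ii), take $w=1$, $L_0=A^2/2+4$ and $A>0$ with $A^2+2A+12=L$, so that~\eqref{eq:budget} holds. The reference denoiser estimates $\alpha$ from its input. For $t\in[2,4]$, set
\[
D_t^0(u)=D_t^{*,\hat\alpha}(u),\qquad\hat\alpha^2=\min\big(A^2,(|u|^2-t)_+\big),
\]
and set $D^0_t=0$ for the other values of $t$.
\begin{lemma}\label{lem:tanh}
These maps are $L_0$-Lipschitz. Uniformly in $\alpha$ and $\gamma$, we have $\eta(\alpha)=o(1)$, $\kappa(0,\gamma)=o(1)$ and $\kappa(A,\gamma)\le Ae^{-A^2/16}+o(1)$.
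\end{lemma}
Lemma~\ref{lem:tanh} is proved in Appendix~\ref{app:tanh}. For $A\ge\sqrt2$, inequality~\eqref{eq:master} becomes $\frac12\le2Ae^{L/18-A^2/16}+o(1)$. Since $A^2=L-O(\sqrt L)$, this is false for large $L$.\qed
\end{proof}

\begin{remark}[Invariant priors]
Let $\G$ be a group of pixel permutations of fixed order, such as flips and quarter turns. Theorem~\ref{thm:low} remains true, with other constants $c$ and $d_0$, for schemes that only handle equivariant denoisers and invariant priors. Indeed, the space $E$ of $\G$-fixed images has dimension at least $d/|\G|$. A prior on $E$ is invariant, and a denoiser on $E$ precomposed with the projection onto $E$ is equivariant. Adding noise of variance $t$ on $E^\perp$ to the input and projecting the output gives a scheme on $E$ of cost at most $(1+4d)N$. By Jensen's inequality, its excess risk is no larger.
\end{remark}

\begin{remark}
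The obstruction is computational. By Brown's complete class theorem~\cite{brown}, every denoiser is matched or improved, on all images at once, by a generalized Bayes estimator, and these estimators are gradient steps.
\end{remark}

\section{Conclusion}
Any family of Lipschitz denoisers defines an explicit regularization whose gradient step has the same integrated excess risk up to a factor $O(L^2)$, for every prior. This order is optimal, and transformations of the image at a fixed noise level cannot reach it. The noise level has to vary as well.

Three limitations should be kept in mind. Theorem~\ref{thm:up} controls an average over noise levels and noisy images, not the error along a restoration trajectory. Proposition~\ref{prop:cv} concerns the objective defined by the given denoisers, not the ideal one. Finally, our constants are worst-case and we report no experiments, so the loss incurred by current networks remains to be measured.

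\begin{thebibliography}{99}
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bertsekas} D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 2000.
\bibitem{brown} L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.}, 1971.
\bibitem{chand} J. R. Chand and M. Jacob. Annealed Langevin posterior sampling (ALPS): a rapid algorithm for image restoration with multiscale energy models. arXiv:2601.02594, 2026.
\bibitem{chewi} S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser. DDPM score matching and distribution learning. Preprint, 2025.
\bibitem{cohen} R. Cohen, Y. Blau, D. Freedman, and E. Rivlin. It has potential: gradient-driven denoisers for convergent solutions to inverse problems. In \emph{NeurIPS}, 2021.
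\bibitem{efron} B. Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.}, 2011.
\bibitem{feng} B. Feng and K. Bouman. Variational Bayesian imaging with an efficient surrogate score-based prior. \emph{TMLR}, 2024.
\bibitem{fgp} F. Flandoli, M. Gubinelli, and E. Priola. Well-posedness of the transport equation by stochastic perturbation. \emph{Invent. Math.}, 2010.
\bibitem{graikos} A. Graikos, N. Malkin, N. Jojic, and D. Samaras. Diffusion models as plug-and-play priors. In \emph{NeurIPS}, 2022.
\bibitem{huang} C.-W. Huang, J. H. Lim, and A. Courville. A variational perspective on diffusion-based generative models and score matching. In \emph{NeurIPS}, 2021.
\bibitem{hurault} S. Hurault, A. Leclaire, and N. Papadakis. Gradient step denoiser for convergent plug-and-play. In \emph{ICLR}, 2022.
\bibitem{kong} X. Kong, R. Brekelmans, and G. Ver Steeg. Information-theoretic diffusion. In \emph{ICLR}, 2023.
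\bibitem{lu} C. Lu, K. Zheng, F. Bao, J. Chen, C. Li, and J. Zhu. Maximum likelihood training for score-based diffusion ODEs by high-order denoising score matching. In \emph{ICML}, 2022.
\bibitem{mardani} M. Mardani, J. Song, J. Kautz, and A. Vahdat. A variational perspective on solving inverse problems with diffusion models. In \emph{ICLR}, 2024.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{reehorst} E. Reehorst and P. Schniter. Regularization by denoising: clarifications and new interpretations. \emph{IEEE Trans. Comput. Imaging}, 2019.
\bibitem{ered2} M. Renaud, E. Guez, A. Leclaire, and N. Papadakis. Equivariant denoisers for plug and play image restoration. arXiv:2511.10340, 2025.
\bibitem{ered} M. Renaud, A. Leclaire, and N. Papadakis. Equivariant denoisers for image restoration. arXiv:2412.05343, 2024.
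\bibitem{snore} M. Renaud, J. Prost, A. Leclaire, and N. Papadakis. Plug-and-play image restoration with stochastic denoising regularization. In \emph{ICML}, 2024.
\bibitem{robbins} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{romano} Y. Romano, M. Elad, and P. Milanfar. The little engine that could: regularization by denoising (RED). \emph{SIAM J. Imaging Sci.}, 2017.
\bibitem{song} Y. Song, C. Durkan, I. Murray, and S. Ermon. Maximum likelihood training of score-based diffusion models. In \emph{NeurIPS}, 2021.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 1981.
\bibitem{terris} M. Terris, T. Moreau, N. Pustelnik, and J. Tachella. Equivariant plug-and-play image reconstruction. In \emph{CVPR}, 2024.
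\bibitem{venkat} S. Venkatakrishnan, C. Bouman, and B. Wohlberg. Plug-and-play priors for model based reconstruction. In \emph{IEEE GlobalSIP}, 2013.
\bibitem{wei} D. Wei, P. Chen, H. Xu, J. Yao, F. Li, and T. Zeng. Learning cocoercive conservative denoisers via Helmholtz decomposition for Poisson inverse problems. arXiv:2505.08909, 2025.
\bibitem{zvonkin} A. Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sbornik}, 1974.
\end{thebibliography}

\appendix
\section{Technical proofs}

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
\textbf{(i)} Expanding the square in~\eqref{eq:r} gives the decomposition, with
\[
m=\int_t^\infty P_{s-t}D_s\frac{ds}{s^2},\qquad n=\int_t^\infty\Big(\tfrac12P_{s-t}\|D_s\|^2+t\dv P_{s-t}D_s\Big)\frac{ds}{s^2}.
\]
The functions $D_s$ and $\|D_s\|^2$ are bounded and Lipschitz, uniformly in $s$. For such a function $\phi$, putting one derivative on $\phi$ and the others on the Gaussian kernel gives
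\begin{equation}\label{eq:heat}
\|\nabla^kP_\tau\phi\|_\infty\le C\tau^{-(k-1)/2},\qquad k=1,2,3.
\end{equation}
By interpolation, $\nabla P_\tau\phi$ and $\nabla^2P_\tau\phi$ are $\frac12$-H\"older with constants $C\tau^{-1/4}$ and $C\tau^{-3/4}$. For $\tau=s-t$, these two constants and the bounds~\eqref{eq:heat} with $k\le2$ are integrable against $ds/s^2$ on $(t,\infty)$. This proves (i).

\textbf{(ii)} Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E\langle z,D_s(u+\sqrt\tau z)\rangle=\sqrt\tau\,\dv P_\tau D_s(u).
\end{equation}
For $s=t/(1-\theta^2)$, we have $s-t=s\theta^2$ and $ds/s^2=2\theta\,d\theta/t$. Hence
\[
r_t(u)=\E\Big[\frac\theta t\|u-D_s(u')\|^2+\frac2{\sqrt s}\langle z,D_s(u')\rangle\Big].
\]
The integrand is locally Lipschitz in $u$ with an integrable constant. By Rademacher's theorem, it is almost surely differentiable at any given $u$, with gradient~\eqref{eq:g}. Dominated convergence gives (ii).

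\textbf{(iii)} Let $\tau=s-t$. By~\eqref{eq:stein},
\[
s^2P_\tau\|b_s\|^2(u)=\E\|u-D_s(u+\sqrt\tau z)\|^2-2\tau\dv P_\tau D_s(u)+\tau d .
\]
Moreover $P_\tau\dv b_s=(\dv P_\tau D_s-d)/s$. So $s^2P_\tau S_s$ equals the bracket in~\eqref{eq:r} minus $td/2$, which gives~\eqref{eq:S}.

By~\eqref{eq:tw}, the MMSE denoisers are bounded and uniformly Lipschitz for $s\ge t$, so this computation applies to them. Let $\psi_s=\log p_s+\frac d2\log(2\pi s)$. The heat equation gives $(\partial_s+\frac12\Delta)\psi_s=S_s^*$, where $S^*$ is built from $D^*$. Hence $P_{T-t}\psi_T-\psi_t=\int_t^TP_{s-t}S_s^*ds$. As $p$ has compact support, $\psi_T(u)=-\frac{\|u\|^2}{2T}+O\big(\frac{1+\|u\|}T\big)$. So $P_{T-t}\psi_T\to-d/2$ pointwise as $T\to\infty$, and $r_t^*=-\psi_t$.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Let $\bar D^n$ be the convolution of $D$ in $(t,u)$ with a standard mollifier of radius $1/n<a$. Let $\chi_n:\R\to[0,1]$ be smooth, equal to $1$ for $t\le n$ and to $0$ for $t\ge n+1$. For $t\ge a$, which are the only levels involved in~\eqref{eq:main}, set
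\[
D_t^n=\chi_n(t)\bar D^n_t+(1-\chi_n(t))D_t^*.
\]
By~\eqref{eq:tw}, $0\preceq J_{D_t^*}\preceq I_d$ for large $t$. So $\Id-D_t^n$ is $L$-Lipschitz for large $n$. The spatial derivatives of $D_t^*$ are cumulants of a bounded random vector divided by powers of $t$. Hence $D^n$ has the required regularity, with $T=n+1$.

The $D^n$ are uniformly bounded and converge to $D$ almost everywhere, so $\cE_a(D^n,p)\to\cE_a(D,p)$. Fix $t\ge a$. For almost every $s>t$, the functions $P_{s-t}D^n_s$ and $P_{s-t}\|D^n_s\|^2$ converge pointwise, together with their derivatives. The bounds~\eqref{eq:heat} are uniform in $n$. Dominated convergence then gives $(D^n)_t^\sharp\to D_t^\sharp$ pointwise. Fatou's lemma transfers~\eqref{eq:main} from $D^n$ to $D$.\qed

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}
The heat equation gives $\frac d{dt}\int\phi\,p_t=\int(\cL\phi)p_t$. Taking $\phi=\|v\|^2$ yields~\eqref{eq:energy}.

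Next, $\partial_j\dv_pv=\dv_p(\partial_jv)+(Hv)_j$. Two integrations by parts give the Bochner identity (see~\cite{bgl})
\[
\|\dv_pv\|_t^2=-\langle v,\nabla\dv_pv\rangle_t=\int\mathrm{tr}(J_v^2)\,p_t-\langle v,Hv\rangle_t .
\]
We have $\mathrm{tr}(J_v^2)\le\|J_v\|^2$, and $H\succeq-I_d/t$ by~\eqref{eq:tw}. This proves~\eqref{eq:bochner}.

Finally, the product rule gives $\cL\dv_pv=\dv_p\cL v+\langle\cL b^*,v\rangle+\mathrm{tr}(HJ_v)$. By~\eqref{eq:burgers}, $\cL b^*=\Delta b^*+Hb^*$. Since $H=J_{b^*}$ is symmetric, $\dv_p(Hv)=\langle\Delta b^*+Hb^*,v\rangle+\mathrm{tr}(HJ_v)$. This proves~\eqref{eq:comm}.\qed

\subsection{Proof of Lemma~\ref{lem:beta}}\label{app:beta}
Fix $t\in[a',T]$. For $0\le\tau\le t-a'$, let $\Phi_\tau(u)$ solve $d\Phi_\tau=b_{t-\tau}(\Phi_\tau)d\tau+d\mathsf B_\tau$ with $\Phi_0=u$, where $\mathsf B$ is a Brownian motion. The drift has bounded spatial derivatives of all orders $\ge1$, so the same is true of $\Phi_\tau$, with deterministic bounds. The Feynman--Kac formula then gives a solution of~\eqref{eq:beta} with the required regularity:
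\[
\beta_t(u)=\E\Big[\Big(\frac{a'}t\Big)^{4L}b_{a'}(\Phi_{t-a'}(u))+\int_{a'}^t\frac{4L}s\Big(\frac st\Big)^{4L}b_s(\Phi_{t-s}(u))\,ds\Big].
\]
By Gr\"onwall's lemma, $\Phi_{t-s}$ is $(t/s)^L$-Lipschitz. With $y=(a'/t)^{3L-1}\in(0,1]$ and $L\ge1$, we get
\[
\|J_{\beta_t}\|_\op\le\frac Lt\Big(y+\frac{4L}{3L-1}(1-y)\Big)\le\frac{2L}t ,
\]
which is the claim.\qed

\subsection{Proof of Lemma~\ref{lem:rect}}\label{app:rect}
The projection of a point onto a ball is $1$-Lipschitz in the point, in the center and in the radius, each taken separately. So $D_t$ is $(1+L_0+\mu(1+\epsilon))$-Lipschitz. As $\mu\epsilon\le1$, the residual $\Id-D_t$ has Lipschitz constant at most $L_0+\mu+3$, which is $L$ by~\eqref{eq:budget}. The point $D_t(u)$ lies on the segment $[D_t^0(u),\Pi(u)]$, so $|D_t|\le A+w$. Hence $D\in\mathcal D_L$ when $\sqrt d\ge A+w$.

Let $u_0=\alpha\xi+\sqrt tz$ and $u=u_0+\gamma v$. Let $\zeta$ be the $|\cdot|$-norm of the projection of $\sqrt tz$ onto the plane spanned by $\xi$ and $v$, so that $\E\zeta^2=2t/d$. Then
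\begin{gather*}
|\Pi(u)-x|\le\zeta,\qquad h(u)\ge\gamma-\zeta-\epsilon(1+|u|),\\
|D_t^0(u)-\Pi(u)|\le|D_t^0(u_0)-\alpha\xi|+(L_0+1)\gamma+\zeta .
\end{gather*}
By construction, $|D_t(u)-\Pi(u)|=(|D_t^0(u)-\Pi(u)|-\mu h(u)_+)_+$. Also $|D_t(u)-x|\le2(A+w)$. Therefore
\[
|D_t(u)-x|\le\Big(|D_t^0(u_0)-\alpha\xi|-\frac{2A\gamma}w\Big)_++\omega,
\]
with $\omega=\min\{2(A+w),\,(\mu+2)\zeta+\mu\epsilon(1+|u|)\}$. For $t\ge1$, we have $\E\omega^2\le C\min\{1,t(d^{-1}+\epsilon^2)\}$, where $C$ depends only on $L$. Thus $\int_1^\infty\E\omega^2\,dt/t^2=o(1)$, and Minkowski's inequality concludes.\qed

\subsection{Proof of Lemma~\ref{lem:tanh}}\label{app:tanh}
Let $t\in[2,4]$ and $\Gamma(q,y)=\sqrt q\tanh(\sqrt q\,y/t)$, so that $D_t^0(u)_i=\Gamma(\hat\alpha^2,u_i)$. We use the inequality $|y|/\cosh^2y\le|\tanh y|$. For $0<q\le A^2$, it gives
\[
|\partial_y\Gamma|\le A^2/2,\qquad|\partial_q\Gamma|\le\min\big(|y|/t,\,q^{-1/2}\big).
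\]
Almost everywhere, either $q=\hat\alpha^2$ is locally constant or $|u|^2=t+q$. In the second case, the dependence of $q$ on $u$ adds to the operator norm of the Jacobian at most
\[
2|u|\min\big(|u|/t,\,q^{-1/2}\big)=2\min\big(1+q/t,\sqrt{1+t/q}\big)\le4 .
\]
So $D_t^0$ is $(A^2/2+4)$-Lipschitz.

For $u=\alpha\xi+\sqrt tz$, the bound on $\partial_q\Gamma$ gives
\[
|D_t^0(u)-D_t^{*,\alpha}(u)|\le|u|\;\big||u|^2-t-\alpha^2\big|.
\]
The last factor is the absolute value of an average of $d$ independent centered variables, so it is $O(d^{-1/2})$ in $L^4$. Hence $\eta(\alpha)=o(1)$ uniformly in $\alpha\le A$, and $\kappa(0,\gamma)\le\eta(0)=o(1)$.

Finally, $(1-\tanh y)^2\le4e^{-y}$ for all real $y$. With $y=A^2/t+Az_1/\sqrt t$, we get
\[
\E|D_t^{*,A}(A\xi+\sqrt tz)-A\xi|^2\le4A^2\,\E e^{-y}=4A^2e^{-A^2/(2t)}\le4A^2e^{-A^2/8}.
\]
Since $\int_2^4dt/t^2=\frac14$, this gives $\kappa(A,\gamma)\le Ae^{-A^2/16}+\eta(A)$.\qed

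\end{document}
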